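\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\fdim}{\mathsf{FLdim}}
\newcommand{\force}{\mathsf{Force}}

\title{Floating Littlestone Dimension:\\ A Characterization of Computable Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy and Steifer (ALT'25) showed that the effective Littlestone dimension fails to characterize computable online learning with a bounded number of mistakes. We give a characterization, in terms of a new quantity that we call the floating Littlestone dimension. An arbitrary hypothesis class has a total computable online learner if and only if its realizable samples lie in a decidable partial class of finite floating dimension. Replacing ``decidable'' by ``enumerable'' characterizes partial learners. In both cases, the dimension gives the optimal mistake bound up to a constant factor. We also rule out the two simpler kinds of characterization that are known for computable PAC learning. First, no monotone dimension works. Second, passing to a superclass does not work: there is a class, computably learnable with 5 mistakes, for which the hypotheses of every computable online learner form a class of infinite Littlestone dimension.
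\end{abstract}

\section{Introduction}

Which hypothesis classes can be learned by a Turing machine? For PAC learning, this question was raised by Agarwal et al.~\cite{agarwal2020} and now has a complete answer. Building on work of Sterkenburg~\cite{sterkenburg2022}, Delle Rose et al.~\cite{delle2023} proved that computable PAC learnability of a class $H$ is equivalent to each of two conditions. One is that $H$ has finite effective VC dimension. The other, which settled a conjecture from~\cite{agarwal2021}, is that $H$ lies in a class of finite VC dimension with a computable empirical risk minimizer (ERM).

For online learning with a bounded number of mistakes, each of these conditions has an analog, and each analog gives one implication. Delle Rose, Kozachinskiy and Steifer~\cite{delle2025} showed that finite effective Littlestone dimension is necessary for a total computable learner to exist, but that it is not sufficient. The algorithms of Assos et al.~\cite{assos2023} and of Kozachinskiy and Steifer~\cite{kozachinskiy2024} show that it is sufficient to lie in a class of finite Littlestone dimension with a computable ERM, and that for partial learners a computable consistent oracle is enough. Kaloci\'nski and Steifer~\cite{kalocinski2025}, who studied the variant without a uniform mistake bound, list the characterization in the bounded case as an open problem.

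In this paper, we solve this problem for arbitrary classes, for both total and partial learners. A \emph{cover} of $H$ is a set of finite labelings that is closed under restriction and contains all labelings realizable by $H$. The effective VC dimension of $H$ is the least VC dimension of a decidable cover of $H$. We keep this way of making a dimension effective, and we change the dimension.

The change is suggested by the counterexample of~\cite{delle2025}. There, the class is built while the learner is running, so only the branch of a Littlestone tree that refutes this learner ever has to exist. Accordingly, we let different branches of a tree use different numbers. On passing from a node to a child, all numbers seen so far may be replaced, provided that every labeling allowed before is still allowed. The largest depth of such a tree is the \emph{floating Littlestone dimension}. Our results are as follows.

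\begin{itemize}
\item On ordinary hypothesis classes, the floating dimension is finite exactly when the Littlestone dimension is (Proposition~\ref{prop_ordinary}). The two part ways only on covers with dead ends, that is, with labelings that cannot be extended to some number.

\item A class has a total computable online learner if and only if it has a decidable cover of finite floating dimension. It has a partial computable online learner if and only if it has an enumerable such cover. In both cases, if the optimal mistake bound is $d$, then the least dimension of a cover is between $d$ and $16d+15$ (Theorem~\ref{thm_main}). For total learners, trees can be replaced by a simpler pattern, a chain of pairs (Corollary~\ref{cor_chains}).

\item Adding labelings to a cover can decrease its floating dimension. This is unavoidable: no monotone dimension characterizes computable online learning, whether it is made effective through covers or through witnesses as in~\cite{delle2023,delle2025} (Theorem~\ref{thm_monotone}).

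\item Dead ends are also unavoidable. We construct a class with a total computable learner making at most 5 mistakes, for which the hypotheses of every computable online learner form a class of infinite Littlestone dimension (Theorem~\ref{thm_improper}). Thus, the sufficient condition of~\cite{assos2023,kozachinskiy2024} is not necessary, and the online version of the conjecture from~\cite{agarwal2021} is false.
\end{itemize}

The last result rests on a partial matrix of bounded Littlestone dimension, all of whose completions have large Littlestone dimension. Matrices with this property were first constructed by Cheung et al.~\cite{cheung2023}. We need, in addition, that every row be defined on an initial segment of the columns. Filling such a matrix with zeros keeps the VC dimension bounded, as in~\cite{delle2023}, so the argument of~\cite{cheung2023}, which bounds the VC dimension from below, cannot apply. An earlier impossibility theorem for dimensions, in a different model and by different methods, is due to Ben-David et al.~\cite{bendavid2019}.

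\section{Preliminaries}

We use the terminology of~\cite{delle2025} and write $[n]=\{1,\ldots,n\}$. A \emph{hypothesis class} is a non-empty set $H\subseteq\{0,1\}^\N$. A \emph{sample} $S=(x_1,y_1)\ldots(x_k,y_k)$ is \emph{$H$-realizable} if some $f\in H$ is consistent with it, that is, $f(x_i)=y_i$ for all $i$. A \emph{learner} is a partial function $L$ that takes a sample $S$ and a number $x$ and returns a bit. The function $L_S=L(S,\cdot)$ is its \emph{hypothesis} after $S$. At step $i$ of a sample, $L$ gets the first $i-1$ pairs and $x_i$, and it makes a \emph{mistake} if it returns $1-y_i$.

We call $L$ an \emph{online learner for $H$ with at most $d$ mistakes} if, for every $H$-realizable $S$, the hypothesis $L_S$ is defined everywhere and $L$ makes at most $d$ mistakes on $S$. When $d$ is not mentioned, we mean that this holds for some $d$. A learner is \emph{total} if it is defined on all inputs. The word \emph{partial} means that this is not required.

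A \emph{Littlestone tree} is a complete binary tree whose inner nodes carry numbers and have outgoing edges marked 0 and 1. Each branch then spells a sample. The \emph{Littlestone dimension} $\ldim(H)$ is the supremum of the depths of trees in which every branch is $H$-realizable. We use the same notions over finite domains.

\begin{prop}[\cite{littlestone1988}]\label{prop_littlestone}
A class $H$ has an online learner with at most $d$ mistakes, not necessarily computable, if and only if $\ldim(H)\le d$.
\end{prop}

\begin{prop}[\cite{kozachinskiy2024}, Theorem 1 and its algorithm]\label{prop_oracle}
Let $d\ge1$. Suppose that in round $t$ an algorithm gets a number $x_t$, makes a prediction, and then gets the label $y_t$ and a function $f_t$ consistent with $(x_1,y_1)\ldots(x_t,y_t)$. Suppose also that the functions $f_t$ form a class of Littlestone dimension at most $d$. Some deterministic algorithm makes $O(256^d)$ mistakes in this setting. In round $t$, the only values that it reads are $f_1(x_t),\ldots,f_{t-1}(x_t)$. Each of its hypotheses is either zero or a majority vote of $O(256^d)$ of the functions received.
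\end{prop}

A \emph{labeling} is a function from a finite subset of $\N$ to $\{0,1\}$. Its \emph{size} is the size of its domain. A \emph{partial class} is a non-empty set of labelings that is closed under restriction. These are the partial concept classes of Alon et al.~\cite{alon2021}, presented by their finite pieces. Let $R(H)$ be the partial class of all finite restrictions of functions from $H$. A \emph{cover} of $H$ is a partial class $W\supseteq R(H)$. Since labelings are finite objects, we can speak of decidable and of (computably) enumerable covers.

For comparison, $H$ has effective VC dimension at most $d$ if some algorithm produces a non-realizable labeling of any given set of size $d+1$. This happens exactly when some decidable cover omits a labeling of every such set. Indeed, given the algorithm, take all labelings that extend none of its outputs. Given the cover, search for an omitted labeling.

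Finally, we fix a computable list $L_1,L_2,\ldots$ of all partial computable learners. Angle brackets denote a computable encoding of tuples by numbers.

\section{Floating Littlestone dimension}

Let $W$ be a partial class and let $\bar x=(x_1,\ldots,x_t)$ be a tuple of distinct numbers. The \emph{trace} $W[\bar x]$ is the set of labelings $\sigma$, with domain contained in $[t]$, such that the labeling $x_i\mapsto\sigma(i)$ belongs to $W$. Thus, the trace records what $W$ allows on the tuple and forgets the numbers themselves. We identify a binary word of length $s$ with a labeling of $[s]$.

A \emph{floating tree of depth $n$} in $W$ assigns a tuple $\bar x^u$ of distinct numbers to every binary word $u$ of length at most $n$. The tuple has length $|u|+1$ if $|u|<n$, and length $n$ if $|u|=n$. We require the following.
\begin{enumerate}[label=(F\arabic*)]
\item If $|u|<n$, then $W[\bar x^u]\subseteq W[\bar x^{u0}]$ and $W[\bar x^u]\subseteq W[\bar x^{u1}]$.
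\item If $|u|<n$, then $W[\bar x^u]$ contains $u0$ or $u1$. If $|u|=n$, then it contains $u$.
\end{enumerate}
The \emph{floating Littlestone dimension} $\fdim(W)$ is the supremum of the depths of floating trees in $W$. A floating tree can be truncated to any smaller depth, by dropping the last entry of the tuple at each new leaf.

Like the classical dimensions, $\fdim$ is invariant under renaming of numbers, and a lower bound on it is witnessed by the restriction of $W$ to a finite set. A Littlestone tree with all branches in $W$ is a special case of a floating tree: let $\bar x^u$ list the numbers on the path to $u$, including the number at $u$ if there is one.

\begin{prop}\label{prop_ordinary}
For every hypothesis class $H$, we have
\[\ldim(H)\le\fdim(R(H))\le O\big(256^{\ldim(H)}\big).\]
\end{prop}
\begin{proof}
We have just seen the first inequality. For the second, let $W=R(H)$ and $\ldim(H)\le d$, and take a floating tree of depth $n$. We descend it while giving the numbers $1,\ldots,n$ to the algorithm of Proposition~\ref{prop_oracle}.

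At a node $u$ of depth $t-1<n$, we hold words $f_1,\ldots,f_{t-1}\in W[\bar x^u]$ of length $t$, where $f_i$ agrees with $u$ in the first $i$ positions. They determine the prediction at $t$. Let $b$ be the opposite bit, and move to $ub$. By (F1), our words belong to $W[\bar x^{ub}]$. Functions in $H$ are defined everywhere, so each word can be extended, within this trace, to all positions of $\bar x^{ub}$. By (F2), the trace also contains a word $f_t$ of this length that starts with $ub$.

At the leaf, $f_1,\ldots,f_n$ are restrictions of functions from $H$ to a single tuple. Hence, padded with zeros, they form a class of Littlestone dimension at most $d$. We have obtained a legal run of the algorithm with $n$ mistakes, so $n=O(256^d)$.
\end{proof}

\section{Floating Littlestone dimension vs.~computable online learning}

\begin{thm}\label{thm_main}
Let $H$ be a hypothesis class and $d\ge0$.
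\begin{enumerate}[(a)]
\item If $H$ has an enumerable cover $W$ with $\fdim(W)\le d$, then $H$ has a partial computable online learner with at most $d$ mistakes. If $W$ is decidable, the learner can be made total.
\item If $H$ has a partial computable online learner with at most $d$ mistakes, then $H$ has an enumerable cover $W$ with $\fdim(W)\le16d+15$. If the learner is total, $W$ can be made decidable.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Set $n=d+1$. Let $P_t$ be the set of traces in $W$ of all tuples of length $t$. This set is finite. Consider the following finite game, in which $p_0=\varnothing$. In round $t=1,\ldots,n$, Adversary names a trace $p_t\in P_t$ such that $p_{t-1}\subseteq p_t$ and $p_t$ contains $y_1\ldots y_{t-1}0$ or $y_1\ldots y_{t-1}1$. Learner answers with a bit $y_t$. After round $n$, Adversary must name $p\in P_n$ with $p_n\subseteq p$ and $y_1\ldots y_n\in p$. Adversary wins if it manages to make all $n+1$ moves.

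A winning strategy of Adversary would give a floating tree of depth $n$: let $\bar x^u$ be any tuple whose trace is the move that Adversary makes after the answers $u$. Hence, Learner has a winning strategy. This strategy and the sets $P_1,\ldots,P_n$ are finite objects, and we hardwire them into our algorithm.

The algorithm stores the list $(x_1,y_1)\ldots(x_{t-1},y_{t-1})$ of its mistakes. It also stores a play $p_1,y_1,\ldots,p_{t-1},y_{t-1}$ that follows the winning strategy and satisfies $p_{t-1}\subseteq W[x_1,\ldots,x_{t-1}]$. On a number from the list, it repeats the stored label. On any other number $x$, it enumerates $W$ until it finds a legal move $p_t$ of Adversary with
\[p_t\subseteq W[x_1,\ldots,x_{t-1},x].\]
It looks up the answer $b$ of the strategy and predicts $1-b$. If this is a mistake, it appends $(x,b)$ to the list and $p_t,b$ to the play. Otherwise, it changes nothing.

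Suppose that the sample is consistent with some $f\in H$. Then the search ends for every $x$, because $W[x_1,\ldots,x_{t-1},x]$ itself is a legal move: it contains $p_{t-1}$ as a subset, and it contains the word $y_1\ldots y_{t-1}f(x)$. Moreover, the list never reaches length $n$, since $W[x_1,\ldots,x_n]$ would then be a legal last move against a winning strategy. So there are at most $d$ mistakes.

If $W$ is decidable, the search is finite on all inputs. If it fails, or a stored label is contradicted, or the list reaches length $n$, we predict 0 from then on. This makes the learner total.
\end{proof}

For the converse, we start with the labelings on which the learner behaves well. This cover need not suffice, because numbers with the same trace may be treated differently by the learner. We therefore add labelings from which its behavior can be read off, even after the numbers have been renamed and the trace has grown.

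\begin{proof}[Proof of (b)]
Let $L$ be the learner, and set $k=d+1$ and $n=15k$. Call a labeling \emph{fooling} if its pairs can be ordered into a sample on which $L$ halts and makes a mistake at every step. The empty labeling is fooling. Let $W_0$ consist of the labelings $\sigma$ such that:
\begin{itemize}
\item $L$ halts at every step of every sample formed by at most $k$ distinct pairs of $\sigma$;
\item no restriction of $\sigma$ of size $k$ is fooling.
\end{itemize}
Then $W_0$ is a cover of $H$. The set of fooling labelings is enumerable. So is $W_0$, because once the first condition has been confirmed, the second can be checked. If $L$ is total, both sets are decidable. By contradicting the next prediction of $L$, we get the following property.
\begin{enumerate}
\item[$(*)$] Let $\sigma\in W_0$, let $\tau\subseteq\sigma$ be fooling of size less than $k$, and let $x$ be in the domain of $\sigma$ but not of $\tau$. Then $\tau\cup\{(x,b)\}$ is fooling for some bit $b$.
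\end{enumerate}
Applying $(*)$ $k$ times shows that $W_0$ does not contain all labelings of any set of size $k$. For a set $X$ of size $n$, let $E_X$ be the set of members of $W_0$ with domain exactly $X$. By the Sauer--Shelah lemma~\cite{sauer1972},
\[|E_X|\le\sum_{i\le k}\binom ni\le(15e)^k<41^k.\]
The same estimate shows that there are fewer than $82^k$ labelings of size at most $k$ with domain contained in $[n]$.

Next, let $Z\subseteq\{0,1\}^n$ be the set of solutions of
\[z_1+z_1z_2+z_2z_3+\ldots+z_{n-1}z_n=1\pmod 2.\]
Every permutation $\pi\ne\mathrm{id}$ of the coordinates changes this polynomial. A non-zero multilinear polynomial of degree at most 2 over $\mathbb F_2$ is non-zero on at least a quarter of all points. So $Z$ and $\pi(Z)$ differ in at least $2^{n-2}$ points. As they have the same size,
\begin{equation}\label{eq_rigid}
|\pi(Z)\setminus Z|\ge2^{n-3}\ge4096^k>82^k\cdot41^k.
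\end{equation}
In particular, there is room outside $Z$ for pairwise disjoint sets $C_\tau\subseteq\{0,1\}^n$ of size $41^k$, one for each labeling $\tau$ of size at most $k$ with domain contained in $[n]$. Fix such sets.

Identify each set $X\subseteq\N$ of size $n$ with $[n]$, in increasing order, and put
\[A_X=Z\cup E_X\cup\bigcup\{C_\tau\mid\tau\text{ is fooling when placed on }X\}.\]
Note that $|A_X\setminus Z|<82^k\cdot41^k$. Let $W$ consist of all labelings of size less than $n$, the labelings in the sets $A_X$, and the members of $W_0$ of size more than $n$. This set contains $W_0$ and is closed under restriction, so it is a cover of $H$. It is enumerable, and it is decidable if $L$ is total.

\begin{lem}\label{lem_transfer}
Let $\bar x,\bar x'$ be tuples with $n\le|\bar x|\le|\bar x'|$ and $W[\bar x]\subseteq W[\bar x']$. Then the map $x_i\mapsto x_i'$ takes fooling labelings of size at most $k$ to fooling labelings.
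\end{lem}
\begin{proof}
Let $\tau$ be such a labeling. Choose a set $X$ of $n$ entries of $\bar x$ that contains its domain, and let $X'$ be the image of $X$. When both sets are identified with $[n]$, the map becomes a permutation $\pi$ with $\pi(A_X)\subseteq A_{X'}$. Then $\pi(Z)\setminus Z\subseteq A_{X'}\setminus Z$, so $\pi=\mathrm{id}$ by~\eqref{eq_rigid}. It follows that $C_\tau\subseteq A_{X'}$. But $C_\tau$ is larger than $E_{X'}$, and it is disjoint from $Z$ and from the other sets $C_{\tau'}$. So $\tau$ must be fooling when placed on $X'$.
\end{proof}

Suppose now that $W$ has a floating tree of depth $n+k=16d+16$. For a node $u$ of depth at least $n$, let $\tau_u$ be the labeling $x^u_i\mapsto u_i$, where $n<i\le|u|$. We start at any node of depth $n$, where $\tau_u$ is empty, and descend so that $\tau_u$ stays fooling.

At an inner node $u$, (F2) gives a labeling of the whole tuple $\bar x^u$ that extends $\tau_u$ and belongs to $W$. Its size exceeds $n$, so it belongs to $W_0$. By $(*)$, we can extend $\tau_u$ to a fooling labeling by giving some bit $b$ to the last entry of $\bar x^u$. By (F1) and Lemma~\ref{lem_transfer}, $\tau_{ub}$ is fooling. When we reach a leaf, (F2) gives a member of $W_0$ with a fooling restriction of size $k$, a contradiction.
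\end{proof}

A class is \emph{recursively enumerably representable} (RER) if it is given by an enumerable list of programs. For such a class, $R(H)$ is itself an enumerable cover. So the known learnability of RER classes of finite Littlestone dimension~\cite{assos2023,kozachinskiy2024} corresponds to the case $W=R(H)$ of the theorem.

For total learners, the characterization can be stated without trees. We adapt the notion of splitting from stability theory~\cite{shelah1990}. Two numbers $a,b$ outside a finite set $X$ are \emph{twins over $X$} if $W[\bar x,a]=W[\bar x,b]$, where $\bar x$ lists $X$. A \emph{splitting chain} of length $n$ in $W$ is a sequence of distinct numbers $a_1,b_1,\ldots,a_n,b_n$ such that each $a_t$ and $b_t$ are twins over $\{a_s,b_s\mid s<t\}$, and yet
\[\{(a_1,0),(b_1,1),\ldots,(a_n,0),(b_n,1)\}\in W.\]

\begin{cor}\label{cor_chains}
A hypothesis class has a total computable online learner if and only if it has a decidable cover in which splitting chains have bounded length.
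\end{cor}
\begin{proof}
A splitting chain of length $n$ gives a floating tree of depth $n$. For $i\le|u|$, let the $i$th entry of $\bar x^u$ be $a_i$ if $u_i=0$ and $b_i$ if $u_i=1$. If $|u|<n$, let the last entry be $a_{|u|+1}$. Then (F1) holds because the pairs are twins, and (F2) holds because $W$ is closed under restriction. So one direction follows from Theorem~\ref{thm_main}(b).

Conversely, suppose that splitting chains in a decidable cover have length at most $s$. The learner stores a splitting chain, whose set of numbers we call $X$, and a list of labeled \emph{representatives} outside $X$. Both are empty at first. On $X$, it repeats the known labels. On a twin over $X$ of a representative, it predicts the label of this representative. If this is a mistake, it adds the two numbers to the chain and clears the list. On any other number it predicts 0, and after a mistake it makes this number a representative.

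On a realizable sample, the chain grows at most $s$ times. No two representatives are twins over $X$, so the list never has more entries than there are traces of tuples of length $2s+1$. This bounds the number of mistakes. All tests are decidable, so the learner can be made total.
\end{proof}

\section{No monotone dimension suffices}

Write $W\preceq W'$ if, for every finite $X\subseteq\N$, some injection $X\to\N$ takes all members of $W$ with domain contained in $X$ to members of $W'$. A \emph{monotone dimension} is any function $\Delta$ from partial classes to $\N\cup\{\infty\}$ such that $W\preceq W'$ implies $\Delta(W)\le\Delta(W')$. The VC, Littlestone and threshold dimensions are monotone. So is every other quantity that measures the largest configuration of a given shape in which all labelings are allowed.

\begin{thm}\label{thm_monotone}
There are hypothesis classes $G$ and $H$ such that $G$ has a total computable online learner with at most 3 mistakes, $H$ has no partial computable online learner, and $H$ has a decidable cover $W\preceq R(G)$.

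Consequently, there is no monotone dimension $\Delta$ for which having a decidable (or enumerable) cover with finite $\Delta$ is equivalent to having a total (or partial) computable online learner.
\end{thm}
\begin{proof}
The class $H$ is a variant of the counterexample from~\cite{delle2025}. For each $i$, we run a process on the block of numbers $\langle i,s\rangle$, $s\ge0$. At time 0, it \emph{marks} $x_1=\langle i,0\rangle$. Having marked $x_t$, it runs $L_i$ on $(x_1,y_1)\ldots(x_{t-1},y_{t-1})$ and $x_t$. If this halts, the process lets $y_t$ be the opposite of the output and marks $x_{t+1}=\langle i,s\rangle$, where $s$ is the current time. Let $f_i(x_t)=y_t$ whenever $y_t$ is defined, and let $f_i$ be 0 elsewhere. Put $H=\{f_1,f_2,\ldots\}$. Every $L_i$ either diverges after a sample consistent with $f_i$, or makes arbitrarily many mistakes on such samples.

Let $W$ contain all labelings that take only the value 0. Let it also contain every $\sigma$ that agrees with some $f_i$, except possibly at one number: the most recently marked number of the $i$th block in the domain of $\sigma$. This is a cover of $H$. It is decidable, for the following reasons. Any label 1 determines $i$. The set of marked numbers is decidable. Finally, $f_i(x_t)$ can be computed once a later marked number of the block is known.

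Let $H'$ consist of the zero function and of all functions obtained from some $f_i$ by changing at most one value in the $i$th block. Then $W\subseteq R(H')$. By Proposition~\ref{prop_littlestone}, $\ldim(H')\le2$: predict 0 until the first mistake reveals $i$, and then follow $f_i$ on all numbers not yet seen.

Now computably list all classes of Littlestone dimension at most 2 over finite domains. Place them on consecutive disjoint intervals of $\N$, extend their functions by zeros, and let $G$ be the union. The restriction of $H'$ to any finite set occurs in this list, so $W\preceq R(G)$. To learn $G$, predict 0 until the first mistake, which reveals the interval. Then use an optimal learner for the corresponding finite class.

For the last claim, suppose that $G$ has a cover with finite $\Delta$. Then $\Delta(W)\le\Delta(R(G))<\infty$, although $H$ is not learnable.
\end{proof}

The same classes rule out dimensions defined through witnesses, as in~\cite{delle2023,delle2025}. Let $\mathcal P$ be a family of finite sets of labelings that is invariant under renaming of numbers. A \emph{witness} for $\mathcal P$ is an algorithm that finds a non-realizable labeling in any given member of $\mathcal P$. If $G$ has a witness, then no member of $\mathcal P$ is a subset of $R(G)$, and hence none is a subset of $W$. Searching for a labeling outside $W$ is then a witness for $H$.

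\section{No superclass suffices}

In computable PAC learning, a decidable cover of finite VC dimension can always be taken of the form $R(H')$ for a hypothesis class $H'\supseteq H$~\cite{delle2023}. If the same were true for online learning, then by Proposition~\ref{prop_ordinary} there would be no need for a new dimension. The following theorem shows that it is false.

\begin{thm}\label{thm_improper}
There is a class $H$ with $\ldim(H)\le1$ that has a total computable online learner with at most 5 mistakes, and such that for every partial computable online learner $L$ for $H$, the class
\[\{L_S\mid S\text{ is $H$-realizable}\}\]
has infinite Littlestone dimension.
\end{thm}

We first need a finite construction. A \emph{staircase} has a finite, linearly ordered set of \emph{columns} and a finite family of \emph{rows}. Each row is a $\{0,1\}$-valued function on an initial segment of the columns. A \emph{completion} is a class obtained by extending every row to all columns.

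\begin{lem}\label{lem_staircase}
Given $D\ge1$, one can compute a staircase $M_D$ with the following properties.
\begin{enumerate}[(a)]
\item There is an algorithm, uniform in $D$, that is told one column where an unknown row equals 1 and then predicts this row online, on its domain, with at most 2 mistakes.
\item Every completion of $M_D$ has Littlestone dimension greater than $D$.
\end{enumerate}
\end{lem}

\begin{proof}
We will arrange the undefined entries in two systems of triangular submatrices. In the first, all defined entries are 1, and in the second, all defined entries are 0. To avoid thresholds in the second system, a completion must use many zeros. These zeros then create a large Littlestone dimension in the first.

\medskip
\emph{The construction.} Set $q=2^{D+1}$, choose $h$ with
\begin{equation}\label{eq_h}
\frac h{2q^2}>(D+1)\log_2(h+1)+2,
\end{equation}
and let $n=2^h$. For a word $w\in[q]^n$, write $w_{<l}=w_1\ldots w_{l-1}$ and $w_{\ge l}=w_l\ldots w_n$. Write $w[k\leftarrow j]$ for $w$ with its $k$th letter replaced by $j$. Let $\Omega$ be the vector space over $\mathbb F_2$ with one basis vector $e(u,j)$ for each word $u$ over $[q]$ of length less than $n$ and each $j\in[q]$. There is a row $r(w,l,\omega)$ and a column $c(w,l,\omega)$ for each $(w,l,\omega)\in[q]^n\times[n]\times\Omega$. Rows with different indices count as different.

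Arrange the words of length at most $n$ in a tree, where the children of $s$ are $1s,2s,\ldots,qs$, and traverse it depth-first in this order. List the column $c(v,k,\xi)$ on entering the node $v_{\ge k}$, breaking ties arbitrarily. The row $r(w,l,\omega)$ is defined on the columns that are listed before the traversal leaves the subtree of $w_{\ge l}$.

A \emph{line} is a triple $\lambda=(w,j,\xi)\in[q]^n\times[q]\times\Omega$. The rows and columns \emph{on} $\lambda$ are
\[
r_l(\lambda)=r\big(w,l,\xi+e(w_{<l},j)\big)\ \text{ for }l\in[n],
\qquad
c_k(\lambda)=c\big(w[k\leftarrow j],k,\xi\big)\ \text{ for $k$ with }w_k<j.
\]
A defined entry equals 1 if its row and column are on a common line, and 0 otherwise.

Observe that $r_l(\lambda)$ is defined at $c_k(\lambda)$ if and only if $l>k$. Indeed, this column is listed at the node $jw_{\ge k+1}$. If $l>k$, then $w_{\ge l}$ is an ancestor of that node. If $l\le k$, then $w_{\ge l}$ lies in the subtree of its earlier sibling $w_{\ge k}$. Therefore, $r(w,l,\omega)$ equals 1 at $c(v,k,\xi)$ exactly when
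\begin{equation}\label{eq_one}
k<l,\qquad v=w[k\leftarrow v_k],\qquad w_k<v_k,\qquad \xi=\omega+e(w_{<l},v_k).
\end{equation}
The only line that can contain both this row and this column is $(w,v_k,\xi)$.

\medskip
\emph{Proof of (a).} We claim that if two different rows both equal 1 at two different columns, then all four are on one line. Let them be $r(w,l,\omega)$, $r(w',l',\omega')$ and $c(v,k,\xi)$, $c(v',k',\xi')$. Put $u=w_{<l}$ and $u'=w'_{<l'}$.

By~\eqref{eq_one}, the words $w$ and $w'$ agree outside position $k$, and $k<l,l'$. So $u=u'$ would give $l=l'$, $w=w'$ and $\omega=\omega'$, which is impossible. Hence, $u\ne u'$. Again by~\eqref{eq_one},
\[e(u,v_k)+e(u',v_k)=\omega+\omega'=e(u,v'_{k'})+e(u',v'_{k'}).\]
By linear independence, $v_k$ and $v'_{k'}$ are the same letter $j$, and then $\xi=\xi'$. Since the columns differ, $k\ne k'$. Now $w$ and $w'$ agree outside position $k$ and also outside position $k'$, so $w=w'$. Both rows and both columns are on the line $(w,j,\xi)$, as claimed.

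Suppose that the unknown row $r$ equals 1 at a given column $c$. Predict 0 at all other columns, until a mistake reveals a column $c'\neq c$ with $r(c')=1$. Call the rows that equal 1 at both $c$ and $c'$ \emph{candidates}. If there is only one, we know $r$. Otherwise, by the claim, all candidates are on the unique line $\lambda$ containing $r$ and $c$. We can find $\lambda$ from $c$ and any candidate. Now predict 1 exactly at the columns on $\lambda$. A second mistake reveals a column $c''$, not on $\lambda$, with $r(c'')=1$. By the claim for $c$ and $c''$, no other candidate equals 1 at $c''$. So we know $r$.

\medskip
\emph{Proof of (b).} Suppose that some completion has Littlestone dimension at most $D$. Call a pair $(l,k)$ \emph{bad} for a line $\lambda$ if $c_k(\lambda)$ exists and the completed row $r_l(\lambda)$ equals 0 there. A bad pair satisfies $l\le k$.

We first show that every pair with $l\le k$ is bad for at least a $1/q^2$ fraction of all lines. Fix $\omega\in\Omega$ and all letters of a word $w$ except the $k$th. Since $l\le k$, this fixes $u=w_{<l}$. For $i,j\in[q]$, put
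\[\rho_i=r(w[k\leftarrow i],l,\omega),\qquad
\gamma_j=c\big(w[k\leftarrow j],k,\omega+e(u,j)\big),\qquad
\lambda_{ij}=\big(w[k\leftarrow i],j,\omega+e(u,j)\big).\]
If $i\ge j$, then the node of $\rho_i$ lies in the subtree of the node of $\gamma_j$ or of a later sibling. So $\rho_i$ is defined at $\gamma_j$, and it equals 0 there by~\eqref{eq_one}. If $i<j$, then $\rho_i=r_l(\lambda_{ij})$ and $\gamma_j=c_k(\lambda_{ij})$. Thus, if $(l,k)$ were bad for none of the lines $\lambda_{ij}$, the completed row $\rho_i$ would equal 1 at $\gamma_j$ exactly when $i<j$. Binary search among these $q$ thresholds would give a Littlestone tree of depth $D+1$ with all branches realizable. So $(l,k)$ is bad for one of the $q^2$ lines $\lambda_{ij}$. As $\omega$ and the fixed letters vary, these groups of $q^2$ lines partition the set of all lines. This proves the bound on the fraction.

Now consider binary search for $l\in[n]$ by questions ``is $l\le k$?''. It asks about $h$ numbers $k_1,\ldots,k_h$, each determined by the earlier answers. Call step $t$ \emph{bad} for $l$ and $\lambda$ if $(l,k_t)$ is bad for $\lambda$. For a uniformly random $l$, each answer is ``yes'' with probability $1/2$. So for independent uniform $l$ and $\lambda$, the expected number of bad steps is at least $h/(2q^2)$.

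We bound the same expectation from above for each fixed $\lambda$. As in~\cite{bendavid2009}, we describe a run of a learner by the positions of its mistakes. Take a learner with at most $D$ mistakes for the completion. Give it those of the columns $c_{k_1}(\lambda),\ldots,c_{k_h}(\lambda)$ that exist, labeled by the completed row $r_l(\lambda)$. Then $l$ can be recovered from the set of steps at which the learner errs, together with the list of answers at the steps that are not bad. Indeed, having recovered the first $t-1$ steps, we know $k_t$. If $c_{k_t}(\lambda)$ exists, we know the prediction at it, and hence its label. So we know whether step $t$ is bad. If it is, the answer is ``yes''. Otherwise, we read the answer from the list.

It follows that at most $(h+1)^D2^{h-m}$ values of $l$ have $m$ or more bad steps. For $m=\lceil(D+1)\log_2(h+1)\rceil$, this is at most a $1/(h+1)$ fraction of $[n]$. So the expected number of bad steps is at most $m+1$, which contradicts~\eqref{eq_h}.
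\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_improper}]
For each pair $(i,D)$, we run a process that either makes $L_i$ err $D+1$ times or makes its hypotheses complete $M_D$. When this process \emph{takes a fresh number} at time $s$, it takes $\langle i,D,s\rangle$. Thus, given any number, we can decide whether it is ever taken. If it is, we can compute the history of its process up to that moment.

The process uses a recursive procedure $\force(m)$. If $\force(m)$ returns, its result is a finite set $F$ and a sample $S$ such that $S$ is consistent with the indicator of $F$ and $L_i$ makes $m$ mistakes on $S$. All numbers in $F$ and $S$ are taken during this call. The call $\force(0)$ returns the empty set and the empty sample. The call $\force(m+1)$ works as follows.
\begin{enumerate}
\item For each row $r$ of $M_D$ in turn, call $\force(m)$. Denote the result by $(F_r,S_r)$.
\item For each column $c$ of $M_D$ in order, take a fresh number $x_c$ and compute $L_i(S_r,x_c)$ for every row $r$ that is defined at $c$. As soon as some output differs from $r(c)$, return
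\[F=F_r\cup\{x_{c'}\mid c'\le c,\ r(c')=1\},\qquad S=S_r\,(x_c,r(c)).\]
We then say that the call \emph{selects} $r$.
\item If no column is left, wait forever.
\end{enumerate}

The process consists of the single call $\force(D+1)$. Its tree of calls is finite, so there are two possible outcomes. If the top call returns $(F,S)$, we put the indicator of $F$ into $H$. Otherwise, exactly one call finishes step 1 and never returns. We name it the \emph{final call}, and we put the indicators of all its sets $F_r$ into $H$. This defines $H$. Its functions have pairwise disjoint supports, so $\ldim(H)\le1$.

\medskip
\emph{Every learner needs complicated hypotheses.} Suppose that $L_i$ is an online learner for $H$ whose hypotheses on realizable samples form a class of finite Littlestone dimension. Let $D\ge 1$ bound both this dimension and the number of mistakes, and consider the process $(i,D)$. The top call cannot return, as this would give a realizable sample with $D+1$ mistakes. So there is a final call. All its samples $S_r$ are realizable, and hence all its computations in step 2 halt. Since it does not return, $L_i(S_r,x_c)=r(c)$ whenever $r$ is defined at $c$. Thus, the functions $c\mapsto L_i(S_r,x_c)$ form a completion of $M_D$. This contradicts Lemma~\ref{lem_staircase}(b).

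\medskip
\emph{A learner with 5 mistakes.} Let $F$ be the support of the unknown function. It was returned by a call $\gamma$, which is either a top call or a child of a final call. A set returned by $\force(m+1)$ consists of some numbers taken by that call itself and of the set returned by one of its children. So all numbers of $F$ were taken by calls on a single branch of the tree of calls, which starts at $\gamma$ and follows the selected rows.

The learner predicts 0 until its first mistake reveals some $x\in F$. It then finds the call $\alpha$ that took $x$ in its own step 2. This call is on the branch, so it selects some row $r$, not yet known to the learner. From now on, the learner treats a number according to the call that took it.
\begin{itemize}
\item \emph{Numbers taken by $\alpha$.} Their columns lie in the domain of $r$, because this domain is an initial segment containing the column at which $\alpha$ returned. On these numbers, the indicator of $F$ agrees with $r$. We use Lemma~\ref{lem_staircase}(a), starting from the column of $x$. This costs at most 2 mistakes.

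\item \emph{Numbers taken by proper descendants of $\alpha$.} On these numbers, $F$ coincides with $F_r$. The sets returned by the children of $\alpha$ are pairwise disjoint. We know all of them, since they were returned before $x$ was taken. We predict 0 until a mistake identifies $F_r$. This costs at most 1 mistake.

\item \emph{Numbers taken by proper ancestors of $\alpha$.} For such an ancestor $\beta$, let $r_\beta$ be the row for which $\beta$ made the call leading to $\alpha$. On the number that $\beta$ took for a column $c$, we predict $r_\beta(c)$, or 0 if this is undefined. If $\beta$ is on the branch, it selects $r_\beta$, and these predictions are correct. Otherwise, $\beta$ is a proper ancestor of $\gamma$. Proper ancestors of a final call never finish step 1 and take no numbers. So $\beta$ is the final call itself, and $F$ contains none of its numbers. Hence, after a mistake on a number of $\beta$, we predict 0 on all numbers of $\beta$. This costs at most 1 mistake in total.

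\item \emph{All other numbers.} They are not in $F$, and we predict 0.
\end{itemize}
Altogether, there are at most $1+2+1+1=5$ mistakes. Each prediction needs only a finite simulation of a process. If the labels ever contradict the analysis above, we predict 0 from then on. So the learner is total and computable.
\end{proof}

A \emph{computable consistent oracle} for a class $H'$ is an algorithm that, given an $H'$-realizable sample, outputs a program for a function from $H'$ consistent with it.

\begin{cor}
The class $H$ from Theorem~\ref{thm_improper} is not contained in any class $H'$ of finite Littlestone dimension that has a computable consistent oracle. In particular, no superclass $H'$ of finite Littlestone dimension is RER, has a computable ERM, or has enumerable $R(H')$.
\end{cor}
\begin{proof}
Given such an oracle, Proposition~\ref{prop_oracle} yields a partial computable online learner for $H$. Its hypotheses are Boolean combinations of a bounded number of functions from $H'$. By the closure theorem of Alon et al.~\cite{alon2020}, such combinations form a class of finite Littlestone dimension. This contradicts Theorem~\ref{thm_improper}.

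A computable ERM is a consistent oracle, and an RER class has one by exhaustive search. If $R(H')$ is enumerable, we can extend any realizable sample to one number after another while staying in $R(H')$. This gives a computable consistent oracle for the class of all functions whose finite restrictions lie in $R(H')$. That class contains $H'$ and has the same Littlestone dimension.
\end{proof}

\begin{thebibliography}{99}

\bibitem{agarwal2020}
S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner, and R.~Urner.
On learnability with computable learners. In \emph{ALT}, 2020.

\bibitem{agarwal2021}
S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner, and R.~Urner.
Open problem: Are all VC-classes CPAC learnable? In \emph{COLT}, 2021.

\bibitem{alon2020}
N.~Alon, A.~Beimel, S.~Moran, and U.~Stemmer.
Closure properties for private classification and online prediction. In \emph{COLT}, 2020.

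\bibitem{alon2021}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem{assos2023}
A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis, and M.~Fishelson.
Online learning and solving infinite games with an ERM oracle. In \emph{COLT}, 2023.

\bibitem{bendavid2019}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff.
Learnability can be undecidable. \emph{Nature Machine Intelligence}, 1:44--48, 2019.

\bibitem{bendavid2009}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning. In \emph{COLT}, 2009.

\bibitem{cheung2023}
T.-M.~Cheung, H.~Hatami, P.~Hatami, and K.~Hosseini.
Online learning and disambiguations of partial concept classes. In \emph{ICALP}, 2023. arXiv:2303.17578.

\bibitem{delle2023}
V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, and T.~Steifer.
Find a witness or shatter: the landscape of computable PAC learning. In \emph{COLT}, 2023. arXiv:2302.04731.

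\bibitem{delle2025}
V.~Delle Rose, A.~Kozachinskiy, and T.~Steifer.
Effective Littlestone dimension. In \emph{ALT}, 2025. arXiv:2411.15109.

\bibitem{kalocinski2025}
D.~Kaloci\'nski and T.~Steifer.
Computable universal online learning. arXiv:2510.18352, 2025.

\bibitem{kozachinskiy2024}
A.~Kozachinskiy and T.~Steifer.
Simple online learning with consistent oracle. In \emph{COLT}, 2024. arXiv:2308.08055.

\bibitem{littlestone1988}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem{sauer1972}
N.~Sauer.
On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem{shelah1990}
S.~Shelah.
\emph{Classification Theory and the Number of Non-Isomorphic Models}. North-Holland, second edition, 1990.

\bibitem{sterkenburg2022}
T.~F.~Sterkenburg.
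On characterizations of learnability with computable learners. In \emph{COLT}, 2022.

\end{thebibliography}

\end{document}
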